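# Factorial Advantage in Quantum PAC Learning from Several Sources without Inverse Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward queries to a unitary that prepares one unknown state are, in the worst case over the unitary and its dimension, worth no more than equally many copies of the state. With a single source of data, an advantage over copies therefore needs more than forward access. Many learners, however, choose among several sources. We study $k$ sources of pure states whose preparation unitaries can be selected in superposition. No inverse is available, each source may add an unknown phase and unknown garbage, and the algorithm must succeed for all such unitaries in every dimension. The comparison is with an algorithm that requests copies adaptively and has unlimited quantum memory.

In this work, we show that forward access has a large advantage in this model, and we determine its size. For probably approximately correct (PAC) learning at constant accuracy under a promise on the sources, $q$ forward queries can be replaced by $O(q\cdot q!)$ copies, for every $k$, if the allowed excess error is doubled. Some realizable problem solved by $q$ forward queries requires $\Omega((q-3)!)$ copies. A lower bound of $q^{(1/2-o(1))q}$ remains for Boolean concepts under the uniform distribution, when the sources are strata of the input space. These hard problems have $q^{\Theta(q)}$ sources and input bits. For decision problems and every fixed odd $q\ge3$, the number of copies needed to replace $q$ forward queries is $\Theta_q(k^{(q-1)/(q+1)})$ in the worst case. All bounds count queries and copies only.

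## 1 Introduction

A basic question in quantum machine learning is whether a quantum learner needs less data than a classical one. In PAC learning [2], the answer depends on how the data are supplied. Copies of a quantum example [3] do not improve the distribution-free sample complexity [4]. A unitary that prepares the example, together with its inverse, gives an almost quadratic improvement in the accuracy dependence of realizable learning [5].

Isogai, Yoshida, and Murao [1] settled the intermediate case. They showed that $q$ forward queries to a worst-case preparation unitary can be simulated with $q$ copies of the prepared state. Their reduction applies to any task, and Goldin [6] has since made it efficient and more general. These results suggest that a device which prepares quantum data, but cannot be reversed, is only as useful as the data it emits.

This conclusion has been proved for a device that prepares one state. In stratified sampling and in collaborative or multi-distribution learning [7, 8], the learner decides which of several sources to draw from next. The corresponding quantum device takes the name of a source as input and prepares that source's state.

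In this work, we ask how many copies a forward query to such a device is worth. The answer differs sharply from the single-source case.

### 1.1 Main Results

**Access models.** There are $k$ unknown pure states $|\psi_1\rangle,\dots,|\psi_k\rangle$. A *copy algorithm* repeatedly names a source and receives a copy of its state. A *forward algorithm* queries

$$U=\sum_{a=1}^k |a\rangle\langle a|\otimes U_a,\qquad U_a|0\rangle=|\psi_a\rangle|g_a\rangle ,$$

and has no access to $U^\dagger$. The index $a$ may be in superposition. As in [1], the algorithm must succeed for every compatible unitary and every ambient dimension.

The garbage vectors $|g_a\rangle$, including their phases, are arbitrary. This requirement matters. With calibrated phases and no garbage, sources of the form $|f(a)\rangle$ would provide a quantum oracle for $f$, and Simon's algorithm [26] would separate the two models. Here no relation between different sources is promised beyond the data themselves.

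**Learning tasks.** In multi-source PAC learning, each $|\psi_a\rangle$ is the quantum example of a distribution, and error is measured on a known mixture of these distributions. A problem may restrict the admissible distributions by a promise. We also consider decision problems, in which the algorithm must tell which of two promises the states satisfy. Section 2 gives formal definitions.

**Main theorems.**

**Theorem 1.1** (Informal version of Theorems 3.2 and 4.5). *In multi-source PAC learning, the following hold.*

1. *A learner with $q$ forward queries and excess error $\varepsilon$ can be replaced by a learner with $O(q\cdot q!+\varepsilon^{-2}q\log 2q)$ copies and excess error $2\varepsilon$, for any number of sources.*
2. *For all large $q$, some realizable promise problem is learned exactly with $q$ forward queries, with probability at least $3/4$, but requires $\Omega((q-3)!)$ copies even for error $0.4$.*
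3. *For all large $q$, some Boolean concept class under the uniform distribution, with one source for each stratum of the input space, is learned exactly with $q$ forward queries, with probability $1-o(1)$, but requires $q^{(1/2-o(1))q}$ copies for error $0.4$.*

At constant accuracy, parts 1 and 2 agree up to a factor $O(q^4)$. The bound in part 1 is independent of $k$ because a hypothesis can be validated on fresh data. Decision problems allow no such check, and there the advantage is unbounded already for three queries.

**Theorem 1.2** (Informal version of Theorems 3.3 and 4.4). *Let $q\ge3$ be odd. Every decision problem on $k$ pure-state sources that is solved with $q$ forward queries is solved with*

$$O_q\big(k^{(q-1)/(q+1)}\big)$$

*copies. Some such problem requires $\frac1{16}(k-1)^{(q-1)/(q+1)}$ copies. For $q=3$, a lower bound of $\Omega(\sqrt k)$ holds with states of $O(\log k)$ qubits.*

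In particular, $O(\log k)$ forward queries can replace $\Omega(k)$ copies. Table 1 summarizes the results.

| Sources | Task | Always sufficient | Sometimes necessary | Reference |
|---|---|---|---|---|
| One | Any, up to arbitrarily small error | $q$ | | [1, 6] |
| Any number | PAC, constant accuracy | $O(q\cdot q!)$ | $\Omega((q-3)!)$ | Theorem 1.1 |
| Any number | The same, with uniform inputs | $O(q\cdot q!)$ | $q^{(1/2-o(1))q}$ | Theorem 1.1 |
| $k$ | Decision, odd $q\ge3$ | $O_q(k^{\frac{q-1}{q+1}})$ | $\Omega(k^{\frac{q-1}{q+1}})$ | Theorem 1.2 |

*Table 1: Number of copies needed to replace $q$ forward queries.*

### 1.2 Method

**Counts and orders.** The simulator of [1] keeps a counter of the copies it has used, and computational paths with equal counts add coherently. With several sources there is one counter for each. Unknown phases thus reveal how often each source was used, but not in which order. A copy algorithm reveals the order as well. The difference between the models is interference among at most $q!$ orders of the same queries, which gives Theorem 1.1(1).

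**Hidden routes.** To exploit this interference, we hide a list of $\ell$ sources. A special source emits a superposition of encrypted routes through the list, with a secret in the relative phases. Each stop on a route is needed to decrypt the next one. A forward algorithm follows all routes coherently and then sorts its registers, after which the garbage no longer depends on the route.

A copy algorithm betrays its route through the order of its requests, unless it happens to request some stops before it can decrypt them. We bound its information in terms of the probability of this event. The losses from different copies add in probability rather than in amplitude, which is what gives the exact exponent.

**Decoy requests.** The matching simulation estimates the interference between two orders at a time. The two branches take turns choosing the next source, and each choice is hidden among random decoy requests of density $p$. The other branch survives if the source it later needs is a decoy. For $q=2h+1$, each branch needs $h$ such coincidences. About $p^{-h}$ simultaneous runs can share one set of decoys, so the cost is $p^{-h}+pk$. Optimizing $p$ gives $k^{h/(h+1)}$.

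### 1.3 Related Works

**Simulating preparation queries using copies.** For one state, forward and inverse queries can be simulated with quadratically many copies [10], and forward queries with equally many [1, 6]. Our Lemma 3.1 is a multi-source variant of the completion arguments in [1, 6] and uses the block decomposition of [1]. Random phases were used against forward queries by Tang and Wright [9].

**Dilations of general channels.** Parallel queries to a random Stinespring dilation can be simulated by equally many channel queries [11, 12], but adaptive queries cannot [12, 13]. The closest earlier separation is due to Goldin [6]. He gives a problem on $D$-dimensional channels that takes two forward dilation queries and $\Omega(D^{1/3})$ channel queries. See [14, 15] for related bounds on simulating dilations and the quantum switch. An unbounded gap for general channels is therefore known. Our contribution is to exhibit a gap for plain state preparation, to realize it in PAC learning, and to prove matching upper bounds.

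**Origins of the techniques.** Superpositions of orders come from the quantum switch [16], and a phase encoded across factorially many orders appears in [17]. Our three-query instance is a relative of hidden matching [18]. The lower bound uses purified oracles [19], an adversary-style progress measure [20], and the distinct-label argument from the theory of pseudorandom states [21]. Theorem 1.2 is analogous to the extremal separations between quantum and randomized queries [22, 23], although both of our models are quantum.

### 1.4 Conclusion

The equivalence between forward queries and copies is specific to a single source. With coherently selectable sources, a learner can gain a factorial advantage without any inverse, and no larger advantage is possible at constant accuracy.

Our hard instances are designed to be extremal. They have very long inputs, except for the three-query instance, and they give no advantage in distribution-free learning. For even $q$, our bounds place the exponent for decision problems between $(q-2)/q$ and $q/(q+2)$. Its value remains open.

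**Organization.** Section 2 defines the models. Section 3 converts forward algorithms into copy algorithms. Section 4 proves the lower bounds. Two proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 Basic notation and distances

All Hilbert spaces are finite-dimensional. We write $[k]=\{1,\dots,k\}$, and $S_q$ for the symmetric group. For $\mathbf a=(a_1,\dots,a_q)$ and $\pi\in S_q$, let $\mathbf a\pi=(a_{\pi(1)},\dots,a_{\pi(q)})$. We write $\mathbf a\sim\mathbf a'$ if the two tuples are rearrangements of each other.

The trace distance is $\frac12\|\rho-\rho'\|_1$. Two states that have purifications with inner product $F$ are at trace distance at most $\sqrt{2(1-|F|)}$. Inner products of bit strings are taken modulo 2.

### 2.2 Access models and learning tasks

An *instance* is a tuple of pure states $|\psi_1\rangle,\dots,|\psi_k\rangle$ in a known space $\mathcal S$, each defined up to phase.

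**Definition 2.1** (Forward access). An *implementation* of an instance consists of a space $\mathcal E$ and unitaries $U_a$ on $\mathcal S\otimes\mathcal E$ such that $U_a|0\rangle=|\psi_a\rangle|g_a\rangle$ for some unit vectors $|g_a\rangle$. A query applies $\sum_a|a\rangle\langle a|\otimes U_a$. A $q$-query forward algorithm may depend on $\dim\mathcal E$. It makes at most $q$ queries in every dimension and must succeed on every implementation.

**Definition 2.2** (Copy access). A $t$-copy algorithm makes at most $t$ requests. In each it announces a classical index $a$ and receives $|\psi_a\rangle$.

Both models allow arbitrary known quantum operations and memory between calls. Success probability is at least $2/3$ unless stated otherwise. A *decision problem* is a pair of disjoint sets of instances to be distinguished.

**Definition 2.3** (Multi-source PAC learning). A problem consists of a concept class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$, a probability vector $(\lambda_a)_{a\in[k]}$, and a set of admissible tuples $(\mathcal D_1,\dots,\mathcal D_k)$ of distributions on $\mathcal X\times\{0,1\}$. The sources are

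$$|\psi_a\rangle=\sum_{x,y}\sqrt{\mathcal D_a(x,y)}\,|x,y\rangle .$$

The error of a hypothesis $f$ is $\operatorname{err}(f)=\sum_a\lambda_a\Pr_{\mathcal D_a}[f(x)\ne y]$. A learner with excess error $\varepsilon$ must output $f$ with $\operatorname{err}(f)\le\min_{c\in\mathcal C}\operatorname{err}(c)+\varepsilon$. The problem is *realizable* if this minimum is always zero.

## 3 Reduction from forward queries to copies

### 3.1 Decomposition of the output state by query orders

Fix representatives $|\psi_a\rangle$, and add a source $0$ whose state is known. Let $V_a=|a\rangle\langle a|\otimes|\psi_a\rangle$. This map projects an index register and creates an answer register.

A *$q$-step scheme* consists of an initial vector, known isometries $A_1,\dots,A_q$, and a final projective measurement. For a tuple $\mathbf a$ of $q$ sources, put

$$|\xi_{\mathbf a}\rangle=A_qV_{a_q}\cdots A_1V_{a_1}|\mathrm{init}\rangle ,$$

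and define

$$\bar\rho=\sum_{\mathbf a\sim\mathbf a'}|\xi_{\mathbf a}\rangle\langle\xi_{\mathbf a'}|,\qquad \rho_{\rm meas}=\sum_{\mathbf a}|\xi_{\mathbf a}\rangle\langle\xi_{\mathbf a}|. \tag{1}$$

The state $\bar\rho$ results from applying $\sum_a z_aV_a$ at every step and averaging over independent uniform phases $z_a$. The state $\rho_{\rm meas}$ results from measuring the index at every step. This *measured scheme* is a $q$-copy algorithm, and $\sum_{\mathbf a}\|\xi_{\mathbf a}\|^2=1$.

**Lemma 3.1** (Normal form). *Fix a $q$-query forward algorithm and $\eta>0$. There is a distribution over $q$-step schemes, independent of the instance, with the following property. For every instance, the outcome of measuring $\bar\rho$ for a random scheme is within total variation distance $\eta$ of a mixture of the algorithm's output distributions on implementations of that instance.*

The proof is in Appendix A.

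As in [1], one can prepare $\bar\rho$ by fetching $q$ copies of every source and keeping a counter for each. This costs $qk$ copies. The next two subsections give the bounds that we will show to be tight.

### 3.2 Simulation of PAC learners

**Theorem 3.2.** *If a multi-source PAC problem has a $q$-query forward learner with excess error $\varepsilon$, then it has a learner with excess error $2\varepsilon$ that uses $O(q\cdot q!+\varepsilon^{-2}q\log 2q)$ copies.*

*Proof.* Each class of $\sim$ has at most $q!$ elements. The Cauchy–Schwarz inequality applied to (1) gives

$$\bar\rho\preceq q!\,\rho_{\rm meas}.$$

Use Lemma 3.1 with $\eta=1/6$. A random measured scheme then outputs a hypothesis of excess error at most $\varepsilon$ with probability at least $1/(2\cdot q!)$. Among $6\cdot q!$ independent runs, some run does so with probability at least $1-e^{-3}$.

Next, draw sources according to $\lambda$ and measure their examples. By Hoeffding's inequality, $O(\varepsilon^{-2}q\log 2q)$ examples estimate the errors of all candidates to within $\varepsilon/2$, with probability at least $0.95$. Output the candidate with the smallest estimate. ∎

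### 3.3 Simulation for decision problems

**Theorem 3.3.** *Let $q\ge2$ and $h=\lfloor q/2\rfloor$. A decision problem on $k$ sources that is solved with $q$ forward queries is solved with $O_q(k^{h/(h+1)})$ copies. The constant does not depend on $\dim\mathcal S$.*

By adding a query if necessary, assume $q=2h+1$. We count source $0$ among the $k$ sources. Fix a scheme with accepting projector $M$, and let $N(\mathbf a)$ be the number of permutations that fix $\mathbf a$. By (1),

$$\operatorname{Tr}(M\bar\rho)=\sum_{\pi\in S_q}\tau_\pi,\qquad \tau_\pi=\sum_{\mathbf a}f_\pi(\mathbf a),\qquad f_\pi(\mathbf a)=\frac{\operatorname{Re}\langle\xi_{\mathbf a\pi}|M|\xi_{\mathbf a}\rangle}{N(\mathbf a)}. \tag{2}$$

**Lemma 3.4** (Interference between two orders). *For every $\pi\in S_q$ and $0<\gamma\le1/2$, some copy algorithm outputs $\hat\tau\in[-1/\gamma,1/\gamma]$ with $|\mathbf E\hat\tau-\tau_\pi|\le3\gamma$. It uses $O_{q,\gamma}(k^{h/(h+1)})$ copies in expectation.*

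*Proof.* Regard $\mathbf a$ as an assignment of sources to $q$ *slots*. Branch $0$ visits the slots in the order $1,\dots,q$ and produces $\xi_{\mathbf a}$. Branch $1$ visits them in the order $\pi(1),\dots,\pi(q)$ and produces $\xi_{\mathbf a\pi}$. Let

$$\mu(\mathbf a)=\tfrac12\big(\|\xi_{\mathbf a}\|^2+\|\xi_{\mathbf a\pi}\|^2\big),$$

and let $\mu_j$ be its marginal on slot $j$. The measured scheme lets us sample from $\mu$ with $q$ copies. Also $|f_\pi(\mathbf a)|\le\mu(\mathbf a)$. Set

$$p=\gamma k^{-1/(h+1)},\qquad \kappa=(p(1-p))^h,\qquad R=\lceil\gamma/\kappa\rceil,\qquad S=\lceil qR/\gamma\rceil .$$

Since $\kappa\le\gamma$, we have $\gamma\le R\kappa\le2\gamma$.

**Schedule.** There are $2h$ stages followed by a final stage. In stage $s\le2h$, branch $s\bmod2$ opens the first slot in its own order that is not yet open. We say that this branch *owns* the slot. Each branch owns $h$ slots, and the one remaining slot is *common*.

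**Cells.** Draw $S$ tuples from $\mu$. Let $n_a$ be one plus the total number of occurrences of $a$ in them. For every owned slot $j$, source $a$, and $i\in[n_a]$, create a *cell* $(j,a,i)$. A cell has a request qubit in the state $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$, and a store in a blank state orthogonal to $\mathcal S$.

**Runs.** Start $R$ runs of the scheme. Each has a branch qubit in $|+\rangle$, which controls the order in which its steps are assigned to slots. A step assigned to an owned slot $j$ consists of the following coherent operations.

1. *Record.* Controlled on the current index $a$, write the uniform superposition of the cells $(j,a,i)$ into the run's record register for slot $j$.
2. *Request.* Only in the branch that owns $j$, copy the request qubit of the recorded cell into a fresh flag. If the flag is $0$, flip the request qubit.
3. *Collect.* Swap the store of the recorded cell with a blank answer register. Raise a fresh flag if the answer is blank.

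A run with a raised flag does nothing further.

In stage $s\le2h$, the runs, one after another, advance branch $s\bmod2$ up to and including its request for the slot being opened. This is possible because all earlier slots in that branch's order are already open. We then measure all request qubits of the slot. For each cell with outcome $1$, we fetch a copy of its source and put it in its store.

In the final stage, each run advances both branches to the common slot and measures whether it has a raised flag. If it has none, it measures its index, fetches that copy directly, and continues to the end of the scheme.

Finally, measure all records and flags. Call a run *clean* if it has no raised flag and no other run recorded any of its cells. If exactly one run is clean and its assignment is $\mathbf a$, measure $X\otimes M$ on its branch qubit and workspace, where $X$ is the Pauli operator. Output the outcome divided by $R\kappa N(\mathbf a)$. Otherwise output $0$. Thus $|\hat\tau|\le1/\gamma$.

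**The amplitude of a clean run.** Fix the numbers $n_a$, and purify each measurement by copying its outcome to an environment. Fix a run $i$, an assignment $\mathbf a$, and one of the $n(\mathbf a)=\prod_{j\text{ owned}}n_{a_j}$ corresponding tuples $\mathbf e$ of cells. Project onto the event that run $i$ is clean with these values.

On this event, run $i$ touches only the cells in $\mathbf e$, and the other runs never touch them. The projected vector is therefore a tensor product. One factor contains run $i$, the cells in $\mathbf e$, and their measurement outcomes.

Consider a cell in $\mathbf e$. In the branch that owns its slot, the request qubit must have started at $0$, which has amplitude $\sqrt{1-p}$. In the other branch it must have started at $1$, which has amplitude $\sqrt p$. In both branches it is measured as $1$, and its store is filled once and ends blank. Each branch owns $h$ of the $2h$ cells. Apart from registers whose state does not depend on the branch, the first factor is therefore

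$$\sqrt{\frac{\kappa}{2n(\mathbf a)}}\ \big(|0\rangle|\xi_{\mathbf a}\rangle+|1\rangle|\xi_{\mathbf a\pi}\rangle\big). \tag{3}$$

The other factor has norm at most one. Summing the squared norms in (3) shows that any given run is clean with probability at most $\kappa$. This holds for any number of runs.

Let $P_i(\mathbf e)$ be the probability that, in the experiment with run $i$ removed, no run is clean and no run records a cell of $\mathbf e$. This is the squared norm of the other factor once we also require that run $i$ be the only clean run. Hence, for fixed $n_a$,

$$\mathbf E\hat\tau=\frac1R\sum_{i=1}^R\sum_{\mathbf a}\frac{f_\pi(\mathbf a)}{n(\mathbf a)}\sum_{\mathbf e}P_i(\mathbf e). \tag{4}$$

**The bias.** We claim that a given run records the cell $(j,a,i')$ with probability at most $\mu_j(a)/n_a$. Branch qubits, records, and flags act only as controls once they are written, and request qubits undergo only classical reversible gates. To compute this probability, we may therefore measure all these registers as soon as they are created. Each run then follows the measured scheme, with a uniform choice of cell at each step, until it is stopped. Stopping can only lower the probability of recording a given cell, which proves the claim.

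A union bound gives

$$1-P_i(\mathbf e)\le R\kappa+R\sum_j\frac{\mu_j(a_j)}{n_{a_j}} .$$

By (4) and $|f_\pi|\le\mu$, the bias for fixed $n_a$ is at most $R\kappa+R\sum_j\sum_a\mu_j(a)^2/n_a$. For every $j$, the number $n_a-1$ dominates a binomial variable with parameters $S$ and $\mu_j(a)$. Hence $\mathbf E[1/n_a]\le1/(S\mu_j(a))$ whenever $\mu_j(a)>0$. The total bias is at most $R\kappa+qR/S\le3\gamma$.

**The cost.** There are $k+qS$ cells in each owned slot. The expected number of copies is at most

$$qS+qR+qp(k+qS)=O_{q,\gamma}\big(k^{h/(h+1)}\big). \qquad∎$$

*Proof of Theorem 3.3.* Take $\eta=1/100$ and $\gamma=1/(100\cdot q!)$. Draw a scheme from Lemma 3.1 and add up the estimates of Lemma 3.4 over all $\pi$. By (2), the mean of this sum is at least $2/3-0.04$ on one side of the promise and at most $1/3+0.04$ on the other. The sum is bounded by a function of $q$. Averaging $O_q(1)$ repetitions and comparing with $1/2$ therefore succeeds with probability at least $0.9$. Stopping at ten times the bound on the expected number of copies loses at most $0.1$ more. ∎

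## 4 Lower bounds for algorithms using copies

### 4.1 Hidden-route instances

Fix integers $n,\ell,m,L$, distinct permutations $\pi_\omega\in S_\ell$ indexed by $\omega\in\{0,1\}^m$, and a secret $w\in\{0,1\}^m$. Choose the following data independently and uniformly.

- For each *key* $u\in[L]$, choose a bit $r_u$ and *stops* $v_{u,1},\dots,v_{u,\ell}\in\mathbb Z_n$.
- For each $a\in\mathbb Z_n$, choose a *table* $T_a$. It contains a *pad* $P_a(u,\omega,i,j)\in\mathbb Z_n$ for all $u$, $\omega$, and $1\le i<j\le\ell$. It also contains a *seal* $\sigma_{a,u,j}:\{0,1\}^m\to\{0,1\}$ for all $u$ and $j\in[\ell]$.

The route $(u,\omega)$ is the sequence $b_j=v_{u,\pi_\omega(j)}$. Its ciphertext and sign are

$$C_{u,\omega}=\Big(b_j+\sum_{i<j}P_{b_i}(u,\omega,i,j)\Big)_{j\in[\ell]},\qquad s_{u,\omega}=\sum_{j=1}^{\ell}\sigma_{v_{u,j},u,j}(\omega)\bmod 2 .$$

The instance has $n$ table sources $|\psi_a\rangle=|T_a\rangle$ and one further source

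$$|\psi_\star\rangle=\frac1{\sqrt L}\sum_u(-1)^{r_u}|u\rangle|\phi_u\rangle,\qquad |\phi_u\rangle=2^{-m/2}\sum_\omega(-1)^{s_{u,\omega}+w\cdot\omega}|\omega,C_{u,\omega}\rangle .$$

All states are padded to a common space.

**Lemma 4.1.** *For every choice of the data and every implementation, $\ell+1$ forward queries find $w$ with certainty.*

*Proof.* Query $\star$ and measure $u$. For $j=1,\dots,\ell$, subtract from the $j$th ciphertext symbol the pads found in the earlier answers. This turns the symbol into $b_j$, which we use as the index of the next query. The state becomes

$$2^{-m/2}\sum_\omega(-1)^{s_{u,\omega}+w\cdot\omega}|\omega\rangle\bigotimes_{j=1}^{\ell}|B_{\pi_\omega(j)}\rangle,\qquad |B_j\rangle=|v_{u,j}\rangle|T_{v_{u,j}}\rangle|g_{v_{u,j}}\rangle .$$

Controlled on $\omega$, rearrange the blocks into the order $B_1,\dots,B_\ell$. They now factor out of the sum. Cancel $s_{u,\omega}$ using the seals in the tables, and apply Hadamard gates to obtain $|w\rangle$. ∎

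### 4.2 Bounding the information available from copies

Suppose an algorithm reads the tables of all stops of a key, and first reads that of stop $j$ at time $\theta_j$. Call position $j\ge2$ of an order $\pi$ *early* if

$$\theta_{\pi(j)}\le\max_{i<j}\theta_{\pi(i)} .$$

The family $(\pi_\omega)$ is *$h$-separated* if, for every $\theta\in\mathbb N^\ell$, at most one of its members has fewer than $h$ early positions. We use two examples.

- Every family of distinct orders is $1$-separated, since $\theta$ is strictly increasing along at most one order.
- For $\ell=2h$, the identity and the reversal form an $h$-separated family. A stop that is early in neither order is the unique maximum of $\theta$. The two orders thus have at least $2h-1$ early positions between them.

In a *$(u,\omega)$-experiment*, an algorithm receives the classical state $|\omega,C_{u,\omega}\rangle$ and one copy of $|\phi_{u'}\rangle$ for each of at most $t-1$ other fixed keys. It then adaptively reads at most $t$ tables. Let $\beta(t)$ be the supremum, over such experiments and all secrets, of the probability that all stops of $u$ are read and $\pi_\omega$ has at least $h$ early positions. The probability includes the random data.

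**Lemma 4.2.** *Suppose the family is $h$-separated. For every $t$-copy algorithm and every $w$, the output states for the secrets $w$ and $0$, averaged over the data, have trace distance at most*

$$2\sqrt{t\,\beta(t)}+2t/\sqrt L .$$

*The same bound holds if source $\star$ emits $(|\bot\rangle+|\psi_\star\rangle)/\sqrt2$, where $|\bot\rangle$ is an additional known basis state.*

*Proof.* **Separating the keys.** Give the algorithm $t$ copies from source $\star$ at the start, and let it read $t$ tables. The part of these copies in which a key occurs twice has squared norm at most $t^2/L$. Removing it and renormalizing costs trace distance at most $t/\sqrt L$ for each secret.

Averaging over the bits $r_u$ now leaves a mixture over sets $K$ of at most $t$ keys, with weights independent of the data. The state for $K$ is the sum over all placements of the vectors $|u\rangle|\phi_u\rangle$, $u\in K$, in the $t$ registers, with $|\bot\rangle$ in any others. The keys distinguish the placements, so a known isometry prepares this state from $\bigotimes_{u\in K}|\phi_u\rangle$. It remains to prove the bound $2\sqrt{t\beta(t)}$ for an algorithm that receives this product.

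**Purification.** Fix the stops and pads. Keep every seal in uniform superposition in an environment, and let the environment also hold the history $H$ of requested indices. A round consists of an isometry of the algorithm, appending its index $a$ to $H$, and copying $T_a$ to the algorithm. Write $\Phi_w$ for the joint pure state at any given moment.

The vectors $|\hat\omega\rangle\propto\sum_\sigma(-1)^{\sigma(\omega)}|\sigma\rangle$ are orthonormal. Initially, $|\phi_u\rangle$ and the $\ell$ seals $\sigma_{v_{u,j},u,j}$ are in the joint state

$$2^{-m/2}\sum_\omega(-1)^{w\cdot\omega}|\omega,C_{u,\omega}\rangle\,|\hat\omega\rangle^{\otimes\ell}. \tag{5}$$

Nothing acts on a seal until its table is copied. Thus, in each history, the unread seals of $u$ remain in the span of the vectors $|\hat\omega\rangle\otimes\cdots\otimes|\hat\omega\rangle$.

**A unitary on the environment.** Call $u$ *complete* in $H$ if all its stops occur in $H$. Define $Z_u(H)$ as follows.

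- If $u$ is not complete, take the least $j$ with $v_{u,j}\notin H$, and call its seal *designated*. Let $Z_u(H)$ add the function $\omega\mapsto w\cdot\omega$ to this seal. It multiplies $|\hat\omega\rangle$ by $(-1)^{w\cdot\omega}$.
- If $u$ is complete, let $\omega_u(H)$ label the unique order with fewer than $h$ early positions, or be $0$ if there is none. Let $Z_u(H)$ be the scalar $(-1)^{w\cdot\omega_u(H)}$. This does not change when $H$ is extended.

Put

$$Z=\sum_H|H\rangle\langle H|\otimes\prod_{u\in K}Z_u(H),\qquad F=\langle\Phi_w|Z|\Phi_0\rangle .$$

By (5), $F=1$ initially.

**The change in one round.** The algorithm's isometry commutes with $Z$. Copying $T_a$ commutes with the operators $Z_u(Ha)$, where $Ha$ is the extended history. Hence $F$ changes only when we replace $Z_u(H)$ by $Z_u(Ha)$, which we do just before $T_a$ is copied.

If $u$ remains incomplete, the replacement has no effect, since all its unread seals carry the same label. Let $Q_u$ project onto the event that $a$ completes $u$ and that the seal designated by $H$ is orthogonal to $|\hat\omega_u(Ha)\rangle$. The projectors $Q_u$ commute with one another and with the old and new operators. For keys that have just become complete, the old and new operators agree on the kernel of $Q=I-\prod_u(I-Q_u)$. Therefore

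$$|\Delta F|\le2\|Q\Phi_w\|\,\|Q\Phi_0\|\le\sum_{u\in K}\big(\|Q_u\Phi_w\|^2+\|Q_u\Phi_0\|^2\big). \tag{6}$$

Fix $u$, and expand $\Phi_w$ according to $\omega$ in (5). The term for $\omega$ is $\pm2^{-m/2}$ times a purified $(u,\omega)$-experiment. In histories where $u$ is about to become complete, the designated seal of this term is still $|\hat\omega\rangle$. The terms are therefore orthogonal there, and $Q_u$ keeps those with $\omega\ne\omega_u(Ha)$. By separation, each such $\pi_\omega$ has at least $h$ early positions.

A key becomes complete at most once. It follows that $\|Q_u\Phi_w\|^2$, summed over rounds and averaged over stops and pads, is at most $\beta(t)$. The same holds for $\Phi_0$.

By (6), the final overlap satisfies $\mathbf E(1-|F|)\le2t\beta(t)$. Since $Z$ acts only on the environment, the two output states have averaged trace distance at most $\mathbf E\sqrt{2(1-|F|)}\le2\sqrt{t\beta(t)}$. ∎

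**Lemma 4.3.** *For hidden-route instances, $\beta(t)\le\binom{\ell}{h}(t/n)^h$.*

The proof is in Appendix B.

### 4.3 Lower bounds for decision problems

**Theorem 4.4.** *For every odd $q\ge3$ and every $k\ge2$, some decision problem on $k$ sources is solved with certainty by $q$ forward queries and requires at least $\frac1{16}(k-1)^{(q-1)/(q+1)}$ copies. For $q=3$, there is also such a problem with states of $O(\log k)$ qubits that requires $\Omega(\sqrt k)$ copies.*

*Proof.* Write $q=2h+1$. Take $n=k-1$, $\ell=2h$, $m=1$, and $L=(24k)^2$, with the identity and the reversal as the two orders. The task is to find $w$, which Lemma 4.1 does with $q$ queries.

A successful algorithm with $t\le k$ copies has output states at distance at least $1/3$. Since $2t/\sqrt L\le1/12$, Lemmas 4.2 and 4.3 give $t(4t/n)^h\ge1/64$. Hence

$$t\ge\frac{n^{h/(h+1)}}{4\cdot16^{1/(h+1)}}\ge\frac{n^{h/(h+1)}}{16}.$$

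For the second claim, take $\ell=2$, $m=1$, $L=\lfloor(k-1)/2\rfloor$, and $n=2L$, with a constant source added if needed. Let the pairs $(v_{u,1},v_{u,2})$ form a uniformly random labeled perfect matching of the table sources. A table now holds only its source's partner and one seal. Let $C_{u,\omega}$ be just the first stop of the route.

The algorithm of Lemma 4.1 still works, reading the second stop from the first table. The proof of Lemma 4.2 is also unchanged. It used only that the bits $r_u$ and the seals are uniform and independent of each other and of the remaining data, and that each seal appears only in the table of its stop.

To bound $\beta(t)$, reveal the pairs of the other sampled keys. Until one of the two stops of $u$ is read, the second stop is uniform on at least $n-4t$ sources. Hence $\beta(t)\le t/(n-4t)$ for $t<n/4$, and Lemma 4.2 gives $t=\Omega(\sqrt k)$. ∎

### 4.4 Lower bounds for realizable learning

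**Theorem 4.5.** *For all sufficiently large $q$, there are realizable multi-source PAC problems with the following properties.*

1. *In the first problem, $q$ forward queries identify the concept with probability at least $3/4$. Learning with error $0.4$ requires more than $(q-3)!/20$ copies.*
2. *In the second problem, $\mathcal X=[k]\times\{0,1\}^\nu$, the weights are equal, and source $a$ has inputs uniform on $\{a\}\times\{0,1\}^\nu$. Here $q$ forward queries identify the concept with probability $1-o(1)$. Learning with error $0.4$ requires $q^{(1/2-o(1))q}$ copies.*

*In both problems, the number of sources and the input length are $q^{\Theta(q)}$.*

*Proof.* **Construction.** Take $\ell=q-3$ for the first problem and $\ell=\lfloor q/2-q^{2/3}\rfloor$ for the second. Let $m=\lfloor\log_2\ell!\rfloor$ and $n=L=2^{4m}$, and fix any $2^m$ distinct orders.

Choose a hidden-route instance and an additional bit $d_a$ for each $a\in\mathbb Z_n$. Let $W$ be a string encoding $w$ and all these data. For $w'\in\{0,1\}^m$, let $W_{w'}$ equal $W$ if $w'=w$, and the all-zero string otherwise.

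There are $k=1+n+2^m$ equally weighted sources: the source $\star$, the table sources, and one *vault* for each $w'$. An input is a source name followed by a string $\zeta\in\{0,1\}^\nu$. Here $\nu=2^{O(m)}$ is large enough for all strings below, which are padded with zeros.

On stratum $\star$, inputs are uniform in both problems. Parse $\zeta$ as $(u,\omega,\chi)$ followed by unused bits, where $\chi$ has the length of a ciphertext, and set

$$c(\star,\zeta)=r_u+s_{u,\omega}+w\cdot\omega+\chi\cdot C_{u,\omega}\pmod 2 .$$

Apply Hadamard gates to the label and to $\chi$. This shows that the quantum example equals $(|\bot\rangle+|\psi_\star\rangle)/\sqrt2$ up to a known isometry.

The other strata are defined as follows.

| | Table source $a$ | Vault $w'$ |
|---|---|---|
| First problem | $\zeta=T_a$ with certainty; $c=d_a$ | $\zeta=W_{w'}$ with certainty; $c=0$ |
| Second problem | $\zeta$ uniform; $c=d_a+\zeta\cdot T_a$ | $\zeta$ uniform; $c=\zeta\cdot W_{w'}$ |

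The concept class and the promise consist of everything obtained in this way. The string $W$ determines the concept.

**Forward learner for the first problem.** Two queries to $\star$ yield a copy of $|\psi_\star\rangle$ with probability $3/4$. The algorithm of Lemma 4.1 then finds $w$ with $\ell$ more queries. One query to vault $w$ reveals $W$.

**Forward learner for the second problem.** As in the Bernstein–Vazirani algorithm [24], Hadamard gates turn the example of table source $a$ into

$$\big(|0\rangle|0\rangle+(-1)^{d_a}|T_a\rangle|1\rangle\big)/\sqrt2 .$$

The last qubit signals success, and the vaults behave in the same way. Reserve $\lceil\sqrt q\rceil$ queries for obtaining $|\psi_\star\rangle$, and equally many for reading vault $w$.

Use the remaining $q'$ queries to follow the route, coherently repeating each stop until its first success. After $\ell$ successes, send any leftover queries to a fixed source. Then measure whether the route was finished. This happens with probability $\Pr[\mathrm{Bin}(q',1/2)\ge\ell]=1-o(1)$.

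On this event, branch $\omega$ is a sum over the numbers of attempts $(n_1,\dots,n_\ell)$ with $\sum_jn_j\le q'$. Each term contains $\ell$ blocks in the order $\pi_\omega$. Block $j$, including its amplitude and garbage, depends only on $v_{u,j}$ and $n_j$. The success bits delimit the blocks, so sorting the blocks and the decrypted stops, controlled on $\omega$, is reversible. After sorting, their state is independent of $\omega$, and we recover $w$ as in Lemma 4.1.

**Copy lower bound.** Choose $w$ and all data uniformly, and consider a learner with $t\le2^m/10$ copies. In the *blank experiment*, every vault is answered as though its string were zero. The real and blank experiments agree until the learner requests vault $w$.

The blank experiment can be simulated from the tables, independent bits $d_a$, and copies of $(|\bot\rangle+|\psi_\star\rangle)/\sqrt2$. Apply Lemmas 4.2 and 4.3 with $h=1$. For each $w$, the distribution of the list of requested vaults is within

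$$2\sqrt{\ell t^2/n}+2t/\sqrt L=o(1)$$

of its distribution for secret $0$. The list therefore contains $w$ with probability at most $t2^{-m}+o(1)\le0.1+o(1)$.

In the blank experiment, condition on the requests, the hypothesis, and all data except the bits $d_a$ of unrequested table sources. At least $n-t$ such bits remain, and they are independent and uniform. Flipping $d_a$ changes the error on stratum $a$ from $e$ to $1-e$. The contribution of these strata to the total error thus has mean at least $(n-t)/(2k)=1/2-o(1)$ and variance at most $1/k$. By Chebyshev's inequality, the total error is at most $0.4$ with probability $o(1)$.

The learner consequently succeeds in the real experiment with probability at most $0.1+o(1)$. Since $2^m>\ell!/2$, more than $\ell!/20$ copies are necessary. Substituting the two values of $\ell$ proves the theorem. ∎

## Appendix A: Proof of Lemma 3.1

Let $r=\dim\mathcal S$, and fix a large integer $J$. Choose $\mathcal E$ so large that $|0\rangle^\perp\subset\mathcal S\otimes\mathcal E$ contains orthogonal subspaces $\mathcal K_1,\dots,\mathcal K_J$ of dimension $r-1$. Let $\Pi_j$ project onto $\mathcal K_j$. Fix a basis of each $\mathcal K_j$. For $\alpha\in S_J$, let $Y_\alpha$ map the basis of $\mathcal K_j$ to that of $\mathcal K_{\alpha(j)}$, and act as the identity elsewhere.

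Identify $\mathcal S$ with $\mathcal S\otimes|0\rangle$. Fix a unitary $G$ from $(\mathbb C|0\rangle\oplus\mathcal K_1)^\perp$ onto $\mathcal S^\perp$, independent of the instance. Fix unitaries $D_a$ from $\mathcal K_1$ onto $\mathcal S\cap|\psi_a\rangle^\perp$, and extend all these maps by zero. For any phases $z_0,\dots,z_k$, the operators

$$U_a=\big(z_a|\psi_a\rangle\langle0|+z_0G+D_a\big)Y_\alpha$$

form an implementation. We choose $\alpha$ and the phases uniformly.

**The block $D_a$ is rarely used.** Purify the algorithm, pad it to exactly $q$ queries, and fix the phases. Let $\Psi_s(\alpha)$ be its state before query $s$. Put $j=\alpha^{-1}(1)$ and

$$\epsilon_s=\big(\mathbf E_\alpha\|\Pi_j\Psi_s(\alpha)\|^2\big)^{1/2}.$$

Let $j'\in[J]$ be uniform and independent of $\alpha$, and let $\alpha'=\alpha\circ(j\ j')$. Then $\alpha'$ is uniform and $\alpha'(j')=1$. The oracles for $\alpha$ and $\alpha'$ differ only on $\mathcal K_j+\mathcal K_{j'}$. Also $\mathbf E\|\Pi_{j'}\Psi_s(\alpha)\|^2\le1/J$. The hybrid argument [25] and the triangle inequality in $L^2$ give

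$$\epsilon_s=\big(\mathbf E\|\Pi_{j'}\Psi_s(\alpha')\|^2\big)^{1/2}\le J^{-1/2}+2\sum_{s'<s}\big(\epsilon_{s'}+J^{-1/2}\big).$$

By induction, $\epsilon_s+J^{-1/2}\le2\cdot3^{s-1}J^{-1/2}$.

Give each query a fresh flag qubit, and replace it by the isometry

$$\widetilde U=\sum_{a=1}^kz_a|a\rangle\langle a|\otimes|\psi_a\rangle\langle0|\otimes|0\rangle+z_0\,I\otimes G',\qquad G'=GY_\alpha\otimes|0\rangle+\Pi_1Y_\alpha\otimes|1\rangle .$$

This differs from the original query, with flag $0$, only on $\mathcal K_j$. The final vector changes in expected norm by at most $2\sum_s\epsilon_s\le2\cdot3^qJ^{-1/2}$. This is below $\eta$ for large $J$.

**The modified algorithm is a scheme.** The map $G'$ is a known isometry on $|0\rangle^\perp$, and its range is orthogonal to $\mathcal S\otimes|0\rangle$. To implement $\widetilde U$, coherently write $a$ into a new index register if the query register is $|0\rangle$, and write $0$ otherwise. Apply $\sum_{a=0}^kz_aV_a$ to the new index register. Then apply

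$$|a\rangle|0\rangle|a\rangle|\varphi\rangle\mapsto|a\rangle|\varphi\rangle|0\rangle,\qquad |a\rangle|v\rangle|0\rangle|\psi_0\rangle\mapsto|a\rangle\,G'|v\rangle ,$$

where $\varphi\in\mathcal S$ and $v\perp|0\rangle$. The two ranges are orthogonal, so this map extends to a known isometry after the target space is enlarged.

For each $\alpha$ we thus obtain a $q$-step scheme that does not depend on the instance. Averaging over the phases gives its state $\bar\rho$. ∎

## Appendix B: Proof of Lemma 4.3

Fix $u$ and $\omega$. For fixed pads, the map from the route $(b_1,\dots,b_\ell)$ to its ciphertext $C=C_{u,\omega}$ is a bijection, with inverse

$$b_j=C_j-\sum_{i<j}P_{b_i}(u,\omega,i,j). \tag{7}$$

Thus $C$ is uniform and independent of all tables. The states for other keys do not involve the pads for $u$. We may therefore fix $C$ and sample the pads $P_a(u,\omega,i,j)$ only when table $a$ is first read. We sample them one column at a time, in the order $j=2,\dots,\ell$.

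Consider the moment just before column $j$ of a new table is sampled. By (7), the past determines whether $b_1,\dots,b_{j-1}$ have all been requested, and determines their values if so. Call the first moment at which they have all been requested the *$j$th trial*.

At the $j$th trial, the new table belongs to one of $b_1,\dots,b_{j-1}$. The right-hand side of (7) therefore contains a fresh uniform pad, so $b_j$ is uniform given the past. Position $j$ is early exactly when $b_j$ is among the at most $t$ sources requested so far, including the current one. This has conditional probability at most $t/n$.

Trials occur in increasing order of $j$, and each outcome is determined before the next trial. If all stops are read, every trial takes place. Hence, for any fixed set of $h$ positions, the probability that all stops are read and all these positions are early is at most $(t/n)^h$. A union bound over the sets proves the lemma. ∎
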